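# Worst-case degrees of freedom of the empirical likelihood ratio test on quantiles under a density ratio model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu and Chen calibrate the empirical likelihood ratio test on $l$ quantiles under a density ratio model by $\chi^2_l$, and remark that several quantiles may come from one population. We determine how far this calibration extends. We assume fixed sample proportions, fixed populations with positive densities, and exponential moments for the basis function. The basis, of dimension $d$, belongs to a class of Chebyshev systems containing the polynomial bases and $(1,x,\log x)$.

The $\chi^2_l$ limit holds if each population contributes at most $d-1$ quantiles. Beyond that, when some populations coincide, the statistic can need more degrees of freedom than there are restrictions. The worst case requires $(3/2-1/d)l+O(1)$ of them. For $d=3$ the worst-case tail is exactly that of a chi-square distribution with $\max\{l,\lfloor 7l/6\rfloor-2\}$ degrees of freedom. The test is then asymptotically valid for every hypothesis on at most 17 quantiles, and invalid for some hypothesis on 18. With sufficiently many populations, its type I error can be arbitrarily close to one even when all samples are standard normal and of equal size.

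## 1. Introduction

Consider independent random samples from distributions $G_0,\dots,G_m$ on an open interval $\mathcal X$. The density ratio model (DRM) of Anderson (1979) links them by
$$
dG_k=h_k\,dG_0,\qquad h_k(x)=\exp\{\theta_k^\top q(x)\}.
$$
The basis function $q$ is known, has dimension $d\ge2$, and has first element 1. The base distribution $G_0$ is unspecified.

Pooling the samples through the empirical likelihood (EL; Owen, 2001) improves inference on quantiles. Chen and Liu (2013) studied the resulting estimators, Zhang and Chen (2023) their efficiency, and Zhuang, Yang and Chen (2025) the bootstrap. Zhang, Zhu and Chen (2020) introduced the EL ratio test (ELRT) for $l$ quantiles and gave a $\chi^2_l$ null limit. Yuan, Li and Wu (2021) treated general estimating equations in the regular case.

The theorem of Zhang, Zhu and Chen is written for one quantile per population. They motivate it by income quintiles and remark that the method carries over to several quantiles of one population. Their proof takes the $l$ estimating functions to be linearly independent. This fails when two populations are identical and are tested at the same level, a natural null configuration for linked populations.

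One might expect such redundancy only to remove degrees of freedom. We show that it can add them, and we determine how many. Under the conditions of Section 3, the answer is exact for $d\le3$, which covers both bases used by Zhang, Zhu and Chen. For larger $d$ it is exact up to an additive constant depending only on $d$.

Likelihood ratios at singular points are governed by tangent cones (Chernoff, 1954; Drton, 2009), and a rank-deficient Jacobian can make an overidentification test over-reject (Dovonon and Renault, 2013). These results do not say which cones a quantile hypothesis can produce. Our construction borrows prestress stability from rigidity theory (Connelly and Whiteley, 1996): one linear dependence among the constraints yields a definite quadratic form, which blocks many directions at once.

Section 2 states the problem. Section 3 gives the upper and lower bounds, and Section 4 treats normal populations. The proofs are in Appendices A and B.

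## 2. Research problem and proposed approach

Let the $k$th sample have size $n_k$, and put $n=\sum_k n_k$ and $\rho_k=n_k/n$. Let $I$ be a set of $l$ pairs $(k,\tau)$ with $0<\tau<1$. The hypothesis specifies the quantiles $\xi_{k\tau}$:
$$
H_0:\ \mathbb E_k\psi_{k\tau}=0\ \text{ for }(k,\tau)\in I,\qquad \psi_{k\tau}(x)=\mathbb 1(x\le\xi_{k\tau})-\tau .
$$
The log-EL is $\ell_n=\sum_{k,j}\log dG_k(x_{kj})$, considered over DRMs supported on the pooled data. The ELRT statistic is
$$
R_n=2\{\sup\ell_n-\sup_{H_0}\ell_n\}.
$$
Throughout, $H_0$ is true. We seek the smallest critical value, depending only on $l$ and $q$, that is asymptotically valid for every such hypothesis.

Call distinct pairs $(k,\tau)$ and $(k',\tau)$ *twins* if $G_k=G_{k'}$. Call a subset of $I$ *closed* if each of its pairs has a twin in it, and each population occurring in it occurs at least $d$ times. Unions of closed sets are closed, so there is a largest one, the *core* $I_0$. Our upper bound comes from pooling the identical populations of the core.

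Our lower bounds use identical populations, $G_0=\dots=G_m=G$. Let $\mathcal Q$ be the span of the elements of $q$. A *stress* is a family of step functions $f_0,\dots,f_m$, where $f_k$ jumps only at the tested quantiles of population $k$, such that
$$
\sum_k f_k=0,\qquad \int f_k u\,dG=0\quad\text{for all }k\text{ and all }u\in\mathcal Q .
$$
Since $1\in\mathcal Q$, each $f_k$ is a linear combination of the $\psi_{k\tau}$. A stress is thus a combination of the constraints whose first-order term vanishes.

## 3. Asymptotic properties of $R_n$

**Conditions:**

(i) The proportions $\rho_k$ are fixed and positive.

(ii) The matrix $\mathbb E_0[qq^\top]$ is positive definite, and $q(X)$ has a finite moment generating function near zero under each $G_k$.

(iii) $G_0$ has a positive density on $\mathcal X$.

(iv) The function $q$ is analytic, and each nonzero element of $\mathcal Q$ has at most $d-1$ zeros in $\mathcal X$. Moreover, functions $e^{u}$, $u\in\mathcal Q$, that are pairwise non-proportional are linearly independent on every subinterval.

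Condition (iv) holds for $(1,x,\dots,x^{d-1})$ and for $(1,x,\log x)$. In both cases its last part follows by analytic continuation and comparison of growth at $+\infty$.

### 3.1 A local approximation

Put $\bar G=\sum_k\rho_kG_k$ and $\pi_k=\rho_kh_k/\sum_r\rho_rh_r$. Let $\mathcal E$ be a finite-dimensional space of centred functions in $L^2(\bar G)$ containing all $\pi_k-\rho_k$ and all $\pi_k\psi_{k\tau}$. Let $\mathbb T$ consist of the vectors $v=v(a,u)$ with components
$$
v_k=a+u_k-\bar u,\qquad \bar u=\sum_r\pi_ru_r,\qquad a\in\mathcal E,\quad u_k\in\mathcal Q,\quad u_0=0 .
$$
Give it the norm $\|v\|^2=\sum_k\rho_k\mathbb E_kv_k^2$. The parts $v(a,0)$ and $v(0,u)$ are orthogonal.

Let $\mathbb T^\circ$ be the subspace on which $\mathbb E_kv_k=0$ for all $k$. Its orthogonal complement consists of the vectors with constant components. Define $Z_n\in\mathbb T$ by
$$
\langle Z_n,v\rangle=n^{-1/2}\sum_{k,j}v_k(x_{kj}).
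$$
By the central limit theorem, $Z_n$ converges in distribution to a standard normal vector $Z$ in $\mathbb T^\circ$.

The linearized null hypothesis is
$$
\mathcal K=\{v\in\mathbb T:\ \mathbb E_k[\psi_{k\tau}v_k]=0\text{ for }(k,\tau)\in I\}.
$$
Given a stress, we also require $\mathcal E$ to contain each $f_k\mathcal Q$, and we define
$$
Q(v)=\sum_k\int f_kv_k^2\,dG,\qquad \mathcal C=\{v\in\mathcal K:Q(v)=0\}.
$$
Both $\mathcal K$ and $\mathcal C$ are invariant under adding vectors with constant components. Distances from $Z$ may therefore be computed within $\mathbb T^\circ$.

**Lemma 3.1.** *Assume Conditions (i) and (ii).*

*(a) If $R_n=O_p(1)$, then $R_n\ge\operatorname{dist}^2(Z_n,\mathcal K)+o_p(1)$. Given a stress, $\mathcal K$ may be replaced by $\mathcal C$.*

*(b) Partition the populations into $b$ blocks, each consisting of identical populations. Let $I'\subseteq I$ be such that every omitted pair has a twin in $I'$ from the same block. Let $\mathbb T'\subseteq\mathbb T$ be the subspace on which $v_k-v_{k'}$ is constant within blocks. Suppose the functionals $\mathbb E_k[\psi_{k\tau}v_k]$, $(k,\tau)\in I'$, are linearly independent on $\mathbb T'$. Then $R_n\le W_n+o_p(1)$, where*
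$$
W_n\xrightarrow{d}\chi^2_\nu,\qquad \nu=|I'|+(d-1)(m+1-b).
$$

The next lemma is a standard property of Chebyshev systems (Karlin and Studden, 1966).

**Lemma 3.2.** *Assume Condition (iv). Let $G$ be a finite measure under which $q$ is integrable, and cut $\mathcal X$ into $d+1$ intervals of positive mass. The integrals of $q$ over any $d$ of them are linearly independent. The step functions on these intervals that are orthogonal to $\mathcal Q$ form a one-dimensional space, and the values of a nonzero one alternate strictly in sign.*

In particular, if $G$ has at least $d+1$ support points, a nonzero step function orthogonal to $\mathcal Q$ has at least $d$ jumps.

### 3.2 The worst-case null distribution

Define
$$
\nu^+(l)=\max\Big\{l,\ \Big\lfloor\Big(\frac32-\frac1d\Big)l\Big\rfloor-d+1\Big\}.
$$

**Theorem 3.3.** *Under Conditions (i) to (iv), for every $c>0$,*
$$
\limsup_{n\to\infty}P(R_n>c)\le P(\chi^2_{\nu^+(l)}>c).
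$$
*If the core is empty, then $R_n\xrightarrow{d}\chi^2_l$. This is the case when each population contributes at most $d-1$ quantiles, and also when there are no twins.*

Under these conditions, this confirms the limit of Zhang, Zhu and Chen for one quantile per population, twins included. Our main result shows that the extra degrees of freedom in $\nu^+(l)$ are needed. Put
$$
J=\Big\lfloor\frac{l-d(d-1)}{2d}\Big\rfloor,\qquad \nu^-(l)=l+(d-2)J-1 .
$$

**Theorem 3.4.** *Let $q$ satisfy Condition (iv), with $d\ge3$ and $l\ge d(d+1)$. Take $2J+d-1$ identical populations with any fixed positive sample proportions.*

*(a) If $l=d(2J+d-1)$, there are a finitely supported common distribution and a true hypothesis with $d$ quantiles per population for which $R_n\xrightarrow{d}\chi^2_{\nu^-(l)}$.*

*(b) For all $c,\kappa>0$, there are a common distribution with a smooth density satisfying Conditions (ii) and (iii), and a true hypothesis on $l$ quantiles, for which*
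$$
\liminf_{n\to\infty}P(R_n>c)\ge P(\chi^2_{\nu^-(l)}>c)-\kappa .
$$

Since $l<d(2J+d+1)$, we have
$$
\nu^+(l)-\nu^-(l)<\tfrac12(d-1)(d-2).
$$
The coefficient $3/2-1/d$ is therefore sharp for every $d$. For $d=3$ the two integers coincide. We do not determine the additive constant for $d\ge4$.

**Corollary 3.5.** *Let $d=3$ and let $q$ satisfy Condition (iv). Take the supremum over all $m$, all designs and populations satisfying Conditions (i) to (iii), and all true hypotheses on $l$ quantiles. For every $c>0$,*
$$
\sup\ \limsup_{n\to\infty}P(R_n>c)=P\big(\chi^2_{\max\{l,\lfloor7l/6\rfloor-2\}}>c\big).
$$

For $l\le17$ the supremum is attained by any hypothesis with an empty core. For larger $l$ the corollary combines the two theorems.

The first failure uses six populations with three quantiles each: 18 restrictions produce 19 degrees of freedom. At the nominal 5% level, the worst-case type I errors for $l=18$, $120$ and $600$ are about 7%, 29% and 86%.

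Using the $1-\alpha$ quantile of $\chi^2_{\nu^+(l)}$ restores the pointwise asymptotic validity of the test and its confidence regions. For $d=3$, no smaller constant does so. For $d=2$, no correction is needed.

## 4. Normal populations

The densities in Theorem 3.4 have sharp peaks. Severe over-rejection also occurs in the normal model.

**Theorem 4.1.** *Let $q=(1,x,x^2)^\top$ and $\alpha,\kappa\in(0,1)$. There are an $m$ and a true hypothesis with at most three quantiles per population such that, for $m+1$ standard normal samples of equal size,*
$$
\liminf_{n\to\infty}P\{R_n>\chi^2_l(1-\alpha)\}\ge1-\kappa .
$$

With at most two quantiles per population, the limit is $\alpha$ by Theorem 3.3. The example uses many populations, some with no tested quantile. We do not claim that normal populations attain the constant $7/6$.

## Appendix A. Proofs of the main results

### A.1 Proof of Lemma 3.1

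We use the logistic form of the DRM (Prentice and Pyke, 1979; Qin and Zhang, 1997). Write the pooled data as $x_i$, with labels $k(i)$, and put
$$
\pi_k(x;u)=\frac{\pi_ke^{u_k}}{\sum_r\pi_re^{u_r}},\qquad D(u)=\sum_i\log\pi_{k(i)}(x_i;u).
$$
Let $F$ be a distribution with positive masses $F_i$ on the data, and write $F[\cdot]$ for its integral. The distributions proportional to $\pi_k(\cdot;u)F$ form a DRM. Every DRM on the data arises in this way, with any prescribed positive proportions $\varrho_k=F[\pi_k(\cdot;u)]$. Moreover,
$$
\sum_i\log F_i+D(u)=\ell_n+\sum_kn_k\log\varrho_k .
$$
As $H_0$ does not restrict the $\varrho_k$,
$$
R_n=\inf\{L_1(F)+L_2(u):\ F[\pi_k(\cdot;u/\sqrt n)\psi_{k\tau}]=0,\ (k,\tau)\in I\},
$$
where $L_1(F)=-2\sum_i\log(nF_i)$ and $L_2(u)=2\{\sup D-D(u/\sqrt n)\}$ are nonnegative.

Write $Z_n=v(\hat a,\hat u)$. The function $D$ is concave, with positive definite limiting information. Taylor expansion and concavity give
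$$
L_2(u)=\|v(0,u-\hat u)\|^2+o_p(1)\tag{1}
$$
uniformly on bounded sets. They also show that $L_2(u)=O_p(1)$ implies $u=O_p(1)$.

Define $a_F\in\mathcal E$ by $\bar G[a_Fe]=\sqrt nF[e]$ for $e\in\mathcal E$. Apply $\log t\le t-1$ to $t=nF_i\{1-e(x_i)/\sqrt n\}$ and sum over $i$. Since $\max_i|e(x_i)|=o_p(\sqrt n)$,
$$
L_1(F)\ge2\bar G[(a_F-\hat a)e]-\bar G[e^2]+o_p(1),
$$
uniformly in $F$ and in bounded sets of $e$. Hence $L_1(F)=O_p(1)$ implies $a_F=O_p(1)$ and
$$
L_1(F)\ge\bar G[(a_F-\hat a)^2]+o_p(1).\tag{2}
$$
Enlarging $\mathcal E$ shows that such $F$ satisfy $F[\phi]=\bar G[\phi]+o_p(1)$ for each fixed $\phi\in L^2(\bar G)$. This controls the Taylor remainders below, which are bounded by powers of $\|q\|$. With $v=v(a_F,u)$, we obtain
$$
\sqrt nF[\pi_k(\cdot;u/\sqrt n)\psi_{k\tau}]=\rho_k\mathbb E_k[\psi_{k\tau}v_k]+o_p(1).\tag{3}
$$

For (a), take a feasible near-minimizer. By (1) and (2), $R_n\ge\|v-Z_n\|^2+o_p(1)$. By (3), $v$ is within $o_p(1)$ of $\mathcal K$.

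Given a stress, terms common to all $k$ cancel in the expansion
$$
\sum_k\frac{f_k\pi_k(\cdot;u/\sqrt n)}{\rho_k}=\frac1{\sqrt n}\sum_kf_ku_k+\frac1{2n}\sum_kf_k(u_k-\bar u)^2+O(n^{-3/2}\|q\|^3).
$$
The left side has $F$-integral zero. Multiplying by $n$ and integrating gives $Q(v)=o_p(1)$. By compactness, $v$ is within $o_p(1)$ of $\mathcal C$.

For (b), given $a\in\mathcal E$, choose $F_i\propto1+(a-\hat a)(x_i)/\sqrt n$. Then $a_F=a+o_p(1)$ and (2) is an equality, uniformly on bounded sets. On $\mathbb T'$ the functions $\pi_k(\cdot;u/\sqrt n)$ are proportional within blocks, so the constraints in $I'$ imply all the others.

Let $A$ be the linear map on $\mathbb T'$ given by the leading terms of (3) for $I'$. It has a right inverse $A^+$. Let $v^*$ be the projection of $Z_n$ on $\ker A$. At $v^*+A^+t$, the left sides of (3) form a continuous function of $t$ equal to $t+o_p(1)$, uniformly on the unit ball. Brouwer's theorem gives a zero with $t=o_p(1)$. Hence
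$$
R_n\le\operatorname{dist}^2(Z_n,\ker A)+o_p(1).
$$
The subspace $\ker A$ contains the constant vectors and has codimension $\nu$ in $\mathbb T$, which proves (b). ∎

### A.2 Proof of Lemma 3.2

The determinant $\det[q(x_1),\dots,q(x_d)]$ does not vanish on the connected set $x_1<\dots<x_d$, so it has one strict sign. Integrating over $d$ ordered intervals preserves that sign. Cramer's rule gives the alternation. ∎

### A.3 Proof of Theorem 3.3

Group the populations occurring in $I_0$ into blocks according to their distributions. Leave the other populations as singletons. Let $I'$ consist of $I\setminus I_0$ and one pair from each class of twins in $I_0$.

Suppose a combination of the functionals in $I'$ vanishes on $\mathbb T'$. Write it as $\sum_k\mathbb E_k[f_kv_k]$, and let $I''$ be the set of pairs with nonzero coefficients.

Taking $v=v(a,0)$ with $a=\sum_k\pi_kf_k/\rho_k$ gives $\sum_kh_kf_k=0$. By Conditions (iii) and (iv), the $f_k$ then sum to zero within each class of identical populations. Comparing jumps shows that each pair in $I''$ has a twin in $I''$.

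Varying $u$ next shows that $\mathbb E_k[f_kq]=0$ for each population outside the core. By Lemma 3.2, such a population occurs in $I''$ at least $d$ times or not at all.

Thus $I_0\cup I''$ is closed, and $I''\subseteq I_0$. But $I'\cap I_0$ contains no twins, so $I''$ is empty. Lemma 3.1(b) therefore applies.

If $I_0$ is empty, then $\nu=l$ and $\mathcal K$ has codimension $l$. The two parts of Lemma 3.1 give the $\chi^2_l$ limit.

Otherwise the core contains $M\le|I_0|/d$ populations and at most $|I_0|/2$ classes of twins. Therefore
$$
\nu\le l-\tfrac12|I_0|+(d-1)(M-1)\le l+\Big(\frac12-\frac1d\Big)l-(d-1).\qquad∎
$$

### A.4 Proof of Theorem 3.4

We call the tested quantile values *nodes*. The *drop* of a step function at a node is its left value minus its right value. Measures need not have total mass one, because normalization preserves stresses and the set $\mathcal C$. The quantile levels are those that make the hypothesis true.

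**Step 1: a rigid configuration.** Put $K=J+d-1$ and $S=K+d-2$. Let $G^*$ have atoms $x_0<\dots<x_S$, and place node $j$ between $x_{j-1}$ and $x_j$. We use $K$ *main* populations. For $1\le k<K$, population $k$ tests nodes $k,\dots,k+d-1$. Population $K$ tests nodes $K,\dots,S$ and node 1. Consecutive main populations share $d-1$ nodes.

For $1\le k<K$, let $e_k\perp\mathcal Q$ be the step function with nodes $1,k+1,\dots,k+d-1$ and drop 1 at node 1. Put $e_0=e_K=0$. The differences $f_k^*=e_k-e_{k-1}$ form a stress.

For $d\le j\le K$, node $j$ is tested by exactly the $d$ populations $j-d+1,\dots,j$. For $1\le i<d$, let $s_{ji}$ be the sum of the first $i$ of their drops there. This is the drop of $e_{j-d+i}$ at node $j$. By Lemma 3.2,
$$
\operatorname{sign}s_{ji}=(-1)^{d-i}.
$$

For these $J$ values of $j$, choose points $z_{j1}<\dots<z_{j,d-1}$ in $(x_{j-1},x_j)$. Let $L_j$ and $M_j$ denote the conditional means under $G^*$ to the left and to the right of node $j$. Lemma 3.2 gives unique coefficients such that
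$$
M_ju=\gamma_{j0}L_ju+\sum_{i=1}^{d-1}\gamma_{ji}u(z_{ji})\quad(u\in\mathcal Q),\qquad \operatorname{sign}\gamma_{ji}=(-1)^{d-1-i}.\tag{4}
$$
Appendix B shows that $G^*$ and the $z_{ji}$ can be chosen so that each form
$$
B_j(U)=M_jU^2+\sum_{i=1}^{d-1}\gamma_{ji}U(z_{ji})^2-\gamma_{j0}L_jU^2\tag{5}
$$
is positive definite on $\{U\in\mathcal Q:L_jU=0\}$. Fix such a choice.

**Step 2: splitting the nodes.** For $\varepsilon>0$ and a positive vector $\lambda$, put
$$
G_{\varepsilon,\lambda}=G^*+\varepsilon\sum_{j,i}\lambda_{ji}\delta_{z_{ji}}.
$$
For $d\le j\le K$, replace node $j$ by $d$ nodes in $(x_{j-1},x_j)$ separated by the $z_{ji}$. Assign the $i$th of them to main population $j-d+i$. Add one *new* population that tests all $d$ of them.

There are now $2J+d-1$ populations, each with $d$ nodes, and $s=dJ+2d-3$ nodes in total. We choose $\lambda$ so that a stress survives.

Each population has a step function orthogonal to $\mathcal Q$, unique up to scale. Scale the function $\tilde f_j$ of the new population to have integral $\varepsilon$ over its rightmost interval. By (4), its integrals over its $d+1$ intervals are
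$$
\varepsilon(-\gamma_{j0},-\gamma_{j1},\dots,-\gamma_{j,d-1},1)+O(\varepsilon^2).\tag{6}
$$
Its values therefore tend to $0,-\gamma_{j1}/\lambda_{j1},\dots,-\gamma_{j,d-1}/\lambda_{j,d-1},0$.

Scale $f_1$ to have drop 1 at node 1. Successively for $k=2,\dots,K$, scale $f_k$ to make the total drop zero at node $k$, or at its last replacement if $k\ge d$.

Let $\Psi_{ji}(\lambda)$, $1\le i<d$, be the sum of the total drops at the first $i$ replacements of node $j$. If $\Psi(\lambda)=0$, the sum of all the step functions can jump only at the $d-1$ nodes $1,K+1,\dots,S$. It is orthogonal to $\mathcal Q$, so it vanishes by Lemma 3.2. We then have a stress.

As $\varepsilon\to0$, the map $\Psi$ converges locally uniformly to
$$
\Psi^0_{ji}(\lambda)=\gamma_{ji}/\lambda_{ji}+s_{ji}(\lambda).
$$
Here $s_{ji}(\lambda)$ is the contribution of the main populations. It is smooth and depends only on those $\lambda_{j'i'}$ with $j'<j$.

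Put $\lambda^0_{ji}=-\gamma_{ji}/s_{ji}$, which is positive by the signs above. At $\lambda^0$ the limiting main functions are the $f_k^*$, so $\Psi^0(\lambda^0)=0$. The Jacobian is triangular with nonzero diagonal.

Fix a small closed ball $\Lambda$ of positive vectors around $\lambda^0$. By Brouwer's theorem, every continuous map sufficiently close to $\Psi^0$ on $\Lambda$ has a zero there. In particular, $\Psi$ has one for all small $\varepsilon$.

**Step 3: the stress blocks every direction.** We claim that, for all small $\varepsilon$ and every zero $\lambda\in\Lambda$,
$$
\mathcal C\cap\mathbb T^\circ=\{0\}.\tag{7}
$$
Suppose instead that nonzero elements $v$ exist along a sequence $\varepsilon\to0$. Each component of $v$ integrates to zero over every interval of its population. Write the main components as $a+u_k$, with $u_1=0$, and the new components as $a+\tilde u_j$.

Every node is tested by some main population $k$, and the integrals of $a$ and $-u_k$ up to that node agree. If all $u_k$ vanish, then $a=0$, and Lemma 3.2 gives $v=0$. We may therefore normalize $\max_k|u_k|=1$ in a fixed norm on $\mathcal Q$. There is one atom between consecutive nodes, so
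$$
\int|a|\,dG_{\varepsilon,\lambda}=O(1).
$$

The constraints of the new population give $\tilde u_j(z_{ji})=-a(z_{ji})=O(1/\varepsilon)$. They also show that the mean of $\tilde u_j$ over its leftmost interval is $O(1)$. By Lemma 3.2, along a subsequence,
$$
\varepsilon\tilde u_j\to U_j\in\mathcal Q,\qquad L_jU_j=0.
$$
We may assume that the $u_k$ converge as well.

Since the step functions sum to zero,
$$
Q(v)=\sum_k\int f_k(2au_k+u_k^2)\,dG_{\varepsilon,\lambda}+\sum_j\int\tilde f_j(2a\tilde u_j+\tilde u_j^2)\,dG_{\varepsilon,\lambda}.
$$
The first sum is $O(1)$. In the $j$th term of the second sum, the integrand at $z_{ji}$ equals $-\tilde f_j\tilde u_j^2$. On the two outer intervals $\tilde f_j=O(\varepsilon)$, so the cross term contributes $O(1)$. By (6),
$$
\varepsilon Q(v)\to\sum_jB_j(U_j).
$$

As $Q(v)=0$, every $U_j$ vanishes. Hence $\varepsilon a(z_{ji})\to0$, and the integrals of $a$ up to the different replacements of a node have the same limit. The limit of $u_k-u_{k+1}$ thus has $G^*$-integral zero on the $d$ intervals cut out by their shared nodes. It is zero by Lemma 3.2. Since $u_1=0$, this contradicts the normalization and proves (7).

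**Step 4: part (a).** Fix $\varepsilon$ small enough for Steps 2 and 3. The distribution has $s+1$ atoms, so
$$
\dim\mathbb T^\circ=s+(d-1)(2J+d-2)=d(2J+d-1)+(d-2)J-1=\nu^-(l).
$$
Apply Lemma 3.1(b) with one block and one pair per node. It bounds $R_n$ above by a variable with limit $\chi^2_{\nu^-(l)}$. By (7), Lemma 3.1(a) gives $R_n\ge\|Z_n\|^2+o_p(1)$. This proves (a).

**Step 5: part (b).** Replace each atom of $G_{\varepsilon,\lambda}$ by a smooth bump of the same mass and width $\eta$. Add $\eta$ times a fixed smooth positive density with $\int e^{\|q\|}<\infty$.

As $\eta\to0$, the corresponding map $\Psi$ converges uniformly on $\Lambda$ to that of Step 2. It therefore has a zero $\lambda^\eta$ for small $\eta$. We obtain a smooth distribution $G^\eta$ with a stress $f^\eta$. Along a subsequence, $\lambda^\eta$ tends to a zero for which (7) holds.

Give one population $l-d(2J+d-1)$ further quantiles, at fixed levels distinct from each other and from the limiting levels of the nodes. Let $\mathcal E$ be spanned by the $\psi_{k\tau}$ and the $f_k^\eta\mathcal Q$. Its dimension is bounded in $\eta$. Indexing all populations by $k$, write elements of $\mathbb T^\circ$ as
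$$
v_k=a+u_k,\qquad a\in\mathcal E,\quad u_k\in\mathcal Q\text{ centred},\quad \sum_k\rho_ku_k=0.\tag{8}
$$
Let $\Pi$ be the orthogonal projection that keeps the $u_k$ and projects $a$ on the span of the $\psi_{k\tau}$. Its rank is $\nu^-(l)$. We claim that
$$
\omega_\eta=\sup\{\|\Pi v\|:v\in\mathcal C\cap\mathbb T^\circ,\ \|v\|\le1\}\to0 .
$$

Transfer all functions to $(0,1)$ by the quantile function of $G^\eta$. Then $q$ and the $\psi_{k\tau}$ converge in $L^2(0,1)$, and the $f_k^\eta$ converge boundedly almost everywhere. Any sequence of vectors in the supremum has a subsequence along which $a$ converges weakly and the $u_k$ converge strongly. The linear constraints pass to the limit, as does the equation
$$
\sum_k\int f_k(2au_k+u_k^2)=0 .
$$
Averaging the limiting $a$ over the interval of each atom preserves this equation and the constraints at the original nodes. By (7), the limiting $u_k$ vanish. All the linear constraints now give $\int\psi_{k\tau}a\to0$. Thus $\Pi v\to0$, which proves the claim.

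A point of the cone nearest to $Z$ has norm at most $\|Z\|$. Hence
$$
\operatorname{dist}(Z,\mathcal C)\ge\|\Pi Z\|-\omega_\eta\|Z\|.
$$
Here $\|\Pi Z\|^2\sim\chi^2_{\nu^-(l)}$, and $\|Z\|$ is bounded in probability uniformly in $\eta$. Theorem 3.3 gives $R_n=O_p(1)$. Lemma 3.1(a), for a small fixed $\eta$, completes the proof. ∎

### A.5 Proof of Theorem 4.1

**Step 1: collinear triples.** We use liftings of point–line configurations (Whiteley, 1989) and the classical complete quadrilateral. A *triple* is a weight vector $w$ supported on three integers and annihilating affine functions. It corresponds to the tent function $\sum_jw_j(t-j)_+$.

Let $N$ be even. Call $j\in\{0,\dots,6N\}$ a base point if $j\equiv0,1,2\pmod6$. The tent $\{\min(t,6N-t)\}_+$ is a positive combination of the $3N-1$ tents on three consecutive base points. For $0\le i<N$, the triple $(1,-2,1)$ on $6i,6i+1,6i+2$ has coefficient $c_i=\min(6i+1,6N-6i-1)$. Thus
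$$
\max_ic_i\le3N,\qquad \sum_ic_i=3N^2/2.
$$
Replace each of these $N$ triples by three, using translates of the identity
$$
(1,-2,1)_{0,1,2}=(1,-4,3)_{0,3,4}+(-2,4,-2)_{1,3,5}+(1,-3,2)_{2,4,5}.\tag{9}
$$
The subscripts give the supports. Together with the negative of the large triple, we obtain $5N$ triples $w_k$ with $\sum_kw_k=0$.

If $w_k\cdot y=0$ for all $k$, then $y$ is affine on the base points. Solving the three equations from (9) gives
$$
y_j=(\text{affine in }j)+\sum_iz_iY(j-6i),\qquad (Y(0),\dots,Y(6))=(0,0,0,6,8,12,0).\tag{10}
$$
Here $Y$ is interpolated linearly and is zero outside $[0,6]$. Conversely, every such $y$ is a solution. The $w_k$ therefore have rank $(6N+1)-(N+2)=5N-1$.

On the three supports on the right of (9), $Y$ agrees with the lines $2t$, $3(t-1)$ and $4(t-2)$. Write $L_k$ for their translates, and $k\sim i$ for the three triples of the $i$th group.

**Step 2: the quadratic form.** Let $\varphi$ be the standard normal density. Put $x=1+\delta t$ and $\xi_j=1+\delta j$, and let $\psi_j$ be the centred indicator at $\xi_j$. Population $k$ tests the three points of $w_k$, so $l=15N$. The remaining populations, of which there is at least one, are untested.

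Every centred quadratic has the form $u=b'-xb$ with $b$ affine in $x$, and $\mathbb E[\psi_ju]=b(\xi_j)\varphi(\xi_j)$. Hence
$$
f_k=\sum_jw_{kj}\psi_j/\varphi(\xi_j)
$$
is a stress, with $f_k=0$ for untested populations.

In the representation (8), the linear constraints read
$$
b_k(\xi_j)=y_j:=-\mathbb E[\psi_ja]/\varphi(\xi_j).
$$
They are solvable exactly when $a\perp f_k$ for all $k$, and they then determine the tested $u_k$. So $\mathcal K$ has codimension $(5N-1)+10N=l-1$.

The identity $u^2=b^2+b'^2-(xb^2\varphi)'/\varphi$ gives
$$
\sum_k\mathbb E[f_ku_k^2]=-\sum_{k,j}w_{kj}\xi_jy_j^2=0 .
$$
Using $a\perp f_k$, $\sum_kf_k=0$ and (10), we find on $\mathcal K\cap\mathbb T^\circ$ that
$$
Q=-2\sum_iz_i\,\mathbb E[a\Gamma_i],\qquad \Gamma_i=x\sum_{k\sim i}f_kL_k(t).\tag{11}
$$
Also $6z_i=-\mathbb E[a\zeta_i]$, where $\zeta_i$ is defined like $f_k$ from the triple $(1,-2,1)$ on $6i+1,6i+2,6i+3$. In particular, $Q$ has rank at most $2N$.

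**Step 3: its trace.** Fix $N$ and let $\delta\to0$. On $0<t<6N$, the function $\varphi(1)f_k$ converges to
$$
\sigma_k(t)=\sum_jw_{kj}\mathbb 1(t\le j).
$$
Outside this range $f_k=O(\delta^2)$, because $w_k$ annihilates affine functions. The same statements hold for $\zeta_i$. Outside the range we also have $\Gamma_i=O\{\delta(1+x^2)\}$.

Consequently the Gram matrix of the $f_k$, $\zeta_i$ and $\Gamma_i$, multiplied by $\varphi(1)/\delta$, converges to that of the corresponding limits in $L^2(dt)$. The rank of the $f_k$ is preserved. The rescaled eigenvalues of (11), with respect to the $L^2$ norm of $a$, therefore converge.

The limiting form acts on $\{a:a\perp\sigma_k\text{ for all }k\}$. This space consists of the functions whose primitives satisfy (10) at the integers. It contains $Y_i'$, where $Y_i=Y(\cdot-6i)$, and on it $z_i=\langle a,Y_i'\rangle/200$. Up to a nonzero factor, the limiting form is thus
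$$
\sum_ic_i\,\langle a,Y_i'\rangle\,\langle a,\Gamma(\cdot-6i)\rangle .
$$
On the six unit intervals of $(0,6)$,
$$
Y'=(0,\ 0,\ 6,\ 2,\ 4,\ -12),\qquad \Gamma=(-2t,\ 4t-6,\ 2,\ 14-4t,\ 2t-10,\ 0),
$$
and both vanish elsewhere. Since $\langle Y',\Gamma\rangle=8$, the trace is $12N^2$. The translates have disjoint supports, so the operator norm is at most $3N\|Y'\|\|\Gamma\|$. Fix $\delta$ small enough that the ratio of these two quantities is nearly attained.

Next let $m\to\infty$. Split $\mathcal K\cap\mathbb T^\circ$ orthogonally into the contrasts among untested populations and the subspace on which their $u_k$ are equal. The form $Q$ does not involve the contrasts. On the second subspace, $\|v\|^2=\{1+O(1/m)\}\mathbb Ea^2$.

Hence, for large $m$, the symmetric operator $A$ representing $Q$ on $\mathcal K\cap\mathbb T^\circ$ can be scaled so that
$$
\|A\|=1,\qquad \operatorname{rank}A\le2N,\qquad |\operatorname{tr}A|\ge\beta N,
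$$
where $\beta>0$ is an absolute constant.

**Step 4: conclusion.** Let $Z'$ be the projection of $Z$ on $\mathcal K$. The variable $Q(Z')$ has mean $\operatorname{tr}A$ and variance at most $4N$. With probability $1-O(1/N)$, we therefore have $|Q(Z')|\ge\beta N/2$ and $\|AZ'\|^2\le3N$. On this event, $r=\operatorname{dist}(Z',\mathcal C)$ satisfies
$$
\beta N/2\le2\sqrt{3N}\,r+r^2 .
$$
Thus $r^2\ge\beta'N$ for an absolute constant $\beta'>0$.

Finally,
$$
\operatorname{dist}^2(Z,\mathcal C)=\|Z-Z'\|^2+r^2,\qquad \|Z-Z'\|^2\sim\chi^2_{l-1},
$$
whereas $\chi^2_l(1-\alpha)=l+O(\sqrt N)$. Theorem 3.3 gives $R_n=O_p(1)$, and Lemma 3.1(a) proves the theorem for large $N$. ∎

## Appendix B. Choice of the support points

We construct $G^*$ and the points $z_{ji}$ so that the forms (5) are positive definite.

First let $\mathcal Q$ be the polynomials of degree below $d$. Let $\mathcal T$ delete the terms of degree $d$ or more from a polynomial. For a measure $\mu$ on $(0,\infty)$ with moments $\mu_r$, consider
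$$
B_\mu(U)=\int\{U^2+\mathcal T(U^2)\}\,d\mu,\qquad U\in\mathcal Q,\quad U(0)=0 .
$$
In the monomial basis, its matrix has entries $\{1+\mathbb 1(r+r'<d)\}\mu_{r+r'}$ for $1\le r,r'\le d-1$.

The log-normal moments $\mu_r=e^{Ar^2}$ satisfy
$$
\mu_{r+r'}/\sqrt{\mu_{2r}\mu_{2r'}}=e^{-A(r-r')^2}.
$$
For large $A$, the rescaled matrix is diagonally dominant and hence positive definite. Gaussian quadrature for $x^2\,d\mu$ gives a measure with $d-1$ positive atoms and the same moments $\mu_2,\dots,\mu_{2d-2}$. Take these atoms as $x_K,\dots,x_S$. The form stays definite if we add mass at most one sufficiently close to zero.

Place unit mass at zero, and consider the node immediately to its right. While the only atom on the left is zero, (4) and (5) give
$$
B_j(U)=M_j\{U^2+\mathcal I(U^2)\}\qquad\text{when }U(0)=0,
$$
where $\mathcal I$ is polynomial interpolation at $0,z_{j1},\dots,z_{j,d-1}$. As these points tend to zero, $\mathcal I\to\mathcal T$. Choose them close enough to zero that $B_j$ is positive definite.

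Now move half of the mass at zero to a point in $(0,z_{j1})$. If this point is close enough to zero, the forms already constructed stay positive definite by continuity. The move creates a new node next to zero, to which the preceding paragraph applies. Repeating this produces the nodes $j=K,K-1,\dots,1$ and completes the polynomial case.

For a general basis satisfying Condition (iv), choose $x^*$ at which its Wronskian is nonzero. Such a point exists because the elements of $q$ are analytic and linearly independent. Then $\mathcal Q$ has a basis of the form
$$
(x-x^*)^r+O(|x-x^*|^d),\qquad 0\le r<d.
$$
After substituting $x=x^*+\delta t$ and dividing by $\delta^r$, this basis converges to the monomials as $\delta\to0$. The forms (5) and their domains depend continuously on the values of the basis at finitely many points. The rescaled polynomial configuration therefore works for all small $\delta$. ∎
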